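# Learning Exactly Truthful Auctions over Product Distributions: An Exponential Lower Bound for Markets of Fixed Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning an auction from past bids is a basic problem of statistical learning in the presence of incentives. For additive bidders with independent values in $[0,1]$, Gonczarowski and Weinberg [GW21] showed that polynomially many samples suffice to come within $\varepsilon$ of the optimal revenue, provided that bidders may gain a little by lying. They left open whether the learned auction can be exactly dominant-strategy incentive compatible (DSIC). We show that it cannot, even when the size of the market is fixed. There are absolute constants $n_0,m_0,c_0>0$ such that, with $n_0$ bidders and $m_0$ items, learning an $\varepsilon$-optimal DSIC auction requires $\exp(\varepsilon^{-c_0})$ samples. The bound holds for randomized auctions, and even if all marginals but one are known.

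To prove it, we study a single buyer who faces several menus tied together by linear constraints. A constant number of menus can force a signal to oscillate at arbitrarily many scales of a Cantor set. This is possible on a sparse subset of the Cantor set and impossible on the whole set. We then implement the constraints with a constant number of additive bidders whose values are independent.

The same instances show that estimating the optimal revenue takes exponentially many samples. They also show that a learner allowed an incentive error $\eta$ needs $\eta^{-1/2+o(1)}$ samples already at accuracy $1/\mathrm{polylog}(1/\eta)$.

## 1 Introduction

Consider an advertising exchange that sells the same slots to the same advertisers every day. The exchange has a log of past values and wants to use it to design an auction with high revenue. It also wants to promise that honest bidding is optimal whatever the other advertisers do. The market stays the same while the log grows, so one expects the revenue loss to fall polynomially in the length of the log. In this paper we show that this expectation is false.

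Let $n$ additive bidders have independent values in $[0,1]$ for $m$ items. A learner sees sample value profiles and must return an auction whose revenue is within $\varepsilon$ of optimal. Gonczarowski and Weinberg [GW21] solve this problem with polynomially many samples by rounding the values to a grid. Rounding leaves bidders a small incentive to misreport. The incentive can be removed when there is one bidder or one item.

**Exact truthfulness.** For several bidders and items, [GW21] ask for a transformation that would make their learned auction exactly DSIC (Open Problem 3 of the arXiv version). Guo, Huang, Tang and Zhang [GHTZ21] meet the same obstacle. We show that no polynomial sample bound holds for exact DSIC. Moreover, the obstruction is not the dimension of the problem: we rule out every bound of the form $f(n,m)\cdot(1/\varepsilon)^{f(n,m)}$, for every function $f$.

**Coupled menus and their connection to auctions.** In a DSIC auction a bidder faces one menu for each profile of rival bids. The incentives of the rivals tie these menus together. We use this to impose linear constraints on what one buyer receives from nine different menus.

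One value $t$ of the buyer lies in a Cantor set of depth about $L$. To earn revenue, an allocation must increase with $t$. One constraint prevents the increase from occurring across the largest gaps, so it occurs inside the cells. A second constraint then forces another signal to increase inside those cells. Repeating this $L$ times produces a signal with exponentially many oscillations. The last signal can be implemented only if the support is sparse, and a learner cannot locate an exponentially large sparse support.

Testing each scale with its own items would make the market grow with $L$. We instead encode the scale in three further values of the buyer. Most of these values are exponentially small, so revenue alone cannot make the seller distinguish them. A chain of monotonicity constraints, which we call a *ruler*, forces the seller to compute the scale. The same nine menus then test all $L$ scales.

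### 1.1 Related Work

Cole and Roughgarden [CR14] initiated the study of the sample complexity of optimal single-item auctions, and Guo, Huang and Zhang [GHZ19] determined it up to logarithmic factors. With many items, polynomially many samples give exactly truthful constant-factor approximations [MR16, CD17] and approximately truthful near-optimal auctions [GW21, BCD20]. If every value lies in a set of size $k$, then $\tilde O(nmk/\varepsilon^2)$ samples suffice for exact DSIC [GHTZ21]. For Bayesian incentive compatibility, approximate truthfulness can be made exact at small cost [DW12, RW15].

The closest lower bound is due to Dughmi, Han and Nisan [DHN14]. It concerns correlated values and is exponential in the number of items, so it does not address a fixed market. Our final step, which hides a random sparse support, is a standard argument in the same spirit.

We use Rochet's cyclic monotonicity [Roc87]. The proof of Claim 5.3 is a flow-duality argument of the kind developed in [DDT14, CDW16]. Mixing with a strictly truthful mechanism, as in Claim 3.3, appears in [NST12].

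### 1.2 Our Contributions

- **An exponential lower bound at fixed size.** With constantly many bidders and items, exact DSIC needs $\exp(\varepsilon^{-c_0})$ samples. Equivalently, the worst-case loss after $\nu$ samples is at least a power of $1/\log\nu$. (See Theorem 3.1.)
- **The cost of a small incentive error.** The number of samples must grow polynomially in $1/\eta$, even at accuracy $1/\mathrm{polylog}(1/\eta)$. (See Theorem 3.1.)
- **Hardness of estimation.** Estimating the optimal DSIC revenue is also exponentially hard at fixed size. (See Corollary 3.4.)
- **Linear constraints from additive bidders.** Independent additive bidders can enforce any constant-size system of linear inequalities on the allocation, with polynomial loss of scale. (See Lemma 5.2.)

### 1.3 Organization of the paper

Section 2 gives the definitions. Section 3 derives the lower bounds from a gap in optimal revenue. Section 4 proves such a gap for coupled menus, and Section 5 transfers it to auctions. Section 6 discusses what remains open.

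## 2 Preliminaries

### 2.1 Auctions and Learning

**Definition 2.1 (Mechanism).** A mechanism maps each profile $v\in[0,1]^{n\times m}$ to allocation probabilities $x_{ij}(v)\ge0$, with $\sum_i x_{ij}(v)\le1$, and expected payments $p_i(v)$. Put $u_i(v)=v_i\cdot x_i(v)-p_i(v)$. The mechanism is *individually rational* (IR) if $u_i\ge0$ everywhere. It is *$\eta$-DSIC* if
$$u_i(v)\ge v_i\cdot x_i(v_i',v_{-i})-p_i(v_i',v_{-i})-\eta\qquad\text{for all } i,v,v_i'.$$
DSIC means $0$-DSIC. The revenue $\mathrm{Rev}$ is the expected total payment, and $\mathrm{OPT}(D)$ is its supremum under $D$ over DSIC, IR mechanisms.

**Definition 2.2 (Learner).** An *$(\varepsilon,\eta)$-learner* receives independent samples from an arbitrary product distribution $D$ on $[0,1]^{n\times m}$. With probability at least $2/3$, it outputs an IR, $\eta$-DSIC mechanism with revenue at least $\mathrm{OPT}(D)-\varepsilon$.

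### 2.2 Incentive Compatible Rules and Markets

A vector-valued function $X$ on a set of types is an *IC rule* if some function $u$ satisfies
$$u(v')\ge u(v)+X(v)\cdot(v'-v)\qquad\text{for all } v,v'. \tag{1}$$
A mechanism is DSIC exactly when each $(x_i,u_i)$ satisfies (1) for every fixed $v_{-i}$. We use four immediate facts.

- **(F1)** Sums and positive multiples of IC rules are IC rules.
- **(F2)** Along any cycle of types, $\sum_k X(v^k)\cdot(v^{k+1}-v^k)\le0$. In particular, $(X(v')-X(v))\cdot(v'-v)\ge0$.
- **(F3)** Suppose that $X\ge0$ and there is a coordinatewise least type $v^0\ge0$. Normalizing $u(v^0)=0$ makes both $u$ and the payments $v\cdot X(v)-u(v)$ nonnegative.
- **(F4)** Add a constant to a bidder's values for an item, keeping $(x,u)$ fixed. This preserves (1) and IR, and adds the constant times the expected allocation to the revenue.

A *market* is an auction in which each bidder is eligible for a specified set of items and has independent, finitely supported real values for them. Values may be negative. Mechanisms for a market are defined only on the support.

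**Claim 2.3.** A DSIC, IR mechanism on the support of a finitely supported product distribution on $[0,1]^{n\times m}$ extends to the whole cube.

*Proof.* If $v_{-i}$ is outside its support, give bidder $i$ nothing. Otherwise let her choose her favorite among the null outcome and the outcomes of her supported reports, using the original outcome if $v_i$ is supported. Her menu does not depend on her report. At an unsupported profile, at most one bidder receives anything. ∎

**Claim 2.4.** Take a market with $m$ items and values in $[-H,H]$. Replace each value $v$ by $\frac12+\frac{v}{2H}$, give ineligible bidders value $0$, and add a bidder with value $\frac12$ for every item. The resulting auction has optimal revenue $\frac m2+\frac{1}{2H}\mathrm{OPT}(\text{market})$.

*Proof.* Given an auction mechanism, discard the ineligible allocations and multiply utilities by $2H$. This gives a DSIC, IR market mechanism, and the base value $\frac12$ accounts for at most $m/2$ of the auction's revenue. Conversely, divide the utilities of a market mechanism by $2H$, sell all leftovers to the added bidder at unit price $\frac12$, and apply Claim 2.3. ∎

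## 3 Lower Bound for Learning Exactly Truthful Auctions

**Theorem 3.1.** There are absolute constants $n_0,m_0,c_0,C_0>0$ with the following property. For all $n\ge n_0$, $m\ge m_0$ and all sufficiently small $\varepsilon>0$ and $\eta\ge0$, every $(\varepsilon,\eta)$-learner uses at least
$$\min\left\{\exp(\varepsilon^{-c_0}),\ \frac{\eta^{-1/2}}{\log^{C_0}(1/\eta)}\right\}$$
samples. The second term is infinite when $\eta=0$. The bound holds even if the learner knows all marginals but one.

We first describe the unknown marginal. Throughout, $L$ is a sufficiently large integer, constants in $O(\cdot)$ are absolute, and
$$R=L^{10},\qquad M=L^4,\qquad K=R-M,\qquad N=K^L .$$
Note that $(R/K)^L\le2$. Let
$$T=\Big\{\sum_{i=1}^{L+1}d_iR^{-i}\ :\ d_i\in\{0,\dots,K-1\}\Big\}.$$
An *$i$-cell* is obtained by fixing $d_1,\dots,d_i$. The remaining digits contribute less than $KR^{-i-1}$, so distinct $i$-cells are at distance at least $MR^{-i-1}$.

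For a map $\sigma:\{0,\dots,K-1\}^L\to\{0,\dots,K-1\}$, let $T_\sigma\subset T$ consist of the $N$ points with $d_{L+1}=\sigma(d_1,\dots,d_L)$.

**Theorem 3.2 (Revenue gap).** There are constants $n_0,m_0$ such that, for every large $L$, there are product distributions $D$ and $(D_\sigma)_\sigma$ on $[0,1]^{n_0\times m_0}$ and numbers $H,1/\varepsilon_L\le R^{O(1)}$ satisfying the following.

- One value equals a constant plus $t/(2H)$, where $t$ is uniform on $T$ under $D$ and uniform on $T_\sigma$ under $D_\sigma$.
- All other marginals are common to $D$ and the $D_\sigma$. Each has at most $L+1$ atoms, at mutual distance at least $R^{-2L}/(2H)$.
- For every $\sigma$, $\ \mathrm{OPT}(D_\sigma)\ge\mathrm{OPT}(D)+5\varepsilon_L$.

We prove Theorem 3.2 in Sections 4 and 5.

### 3.1 Proof of Theorem 3.1

Pad the instances with bidders and items whose values are zero. The total payment of an IR mechanism is then at most $m_0$ on the support of $D$.

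**Claim 3.3.** There is a constant $C$ such that the following holds for $\eta\le R^{-2L-C}$. For every IR, $\eta$-DSIC mechanism $\mathcal M$ there is a DSIC, IR mechanism $\mathcal M'$ on the support of $D$ whose total payment, at every profile, lies in $[0,m_0]$ and is at least that of $\mathcal M$ minus $\varepsilon_L$.

*Proof.* Define an auxiliary mechanism separately on each coordinate. If the atoms are $v^0<\dots<v^{k-1}$, then the report $v^r$ wins the item with probability $r/(n_0k)$ and pays $\sum_{i<r}(v^i+v^{i+1})/(2n_0k)$. This is feasible and IR, and payments are nonnegative. Any misreport loses at least the smallest gap divided by $2n_0k$, which is at least $R^{-2L-O(1)}$.

Run this mechanism with probability $\varepsilon_L/m_0$, and $\mathcal M$ otherwise. The mixture is DSIC when $C$ is large, and the total payment falls by at most $\varepsilon_L$. Finally apply (F3) to each menu, which can only raise payments. ∎

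Suppose that $\eta\le R^{-2L-C}$ and the learner takes $\nu\le N\varepsilon_L/m_0$ samples from $D_\sigma$, where $\sigma$ is uniformly random. Condition on the samples and on the output $\mathcal M$. We may assume that $\mathcal M$ is IR and $\eta$-DSIC, since otherwise the learner has failed. At most $\nu$ entries of $\sigma$ have been revealed, and the others are still independent and uniform.

The revenue of $\mathcal M'$ under $D_\sigma$ is an average of $N$ independent terms in $[0,m_0]$, one for each entry of $\sigma$. Its conditional mean exceeds the revenue of $\mathcal M'$ under $D$ by at most $m_0\nu/N\le\varepsilon_L$. By Claim 2.3 and Hoeffding's inequality, except with probability $\exp(-2N\varepsilon_L^2/m_0^2)=o(1)$,
$$\mathrm{Rev}(\mathcal M,D_\sigma)\le\mathrm{OPT}(D)+3\varepsilon_L<\mathrm{OPT}(D_\sigma)-\varepsilon_L .$$
So for some $\sigma$ the learner fails to reach accuracy $\varepsilon_L$ with probability $1-o(1)$.

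Hence there is a constant $C_1$ such that $L^{10L-C_1}$ samples are necessary whenever $\varepsilon\le L^{-C_1}$ and $\eta\le L^{-20L-C_1}$. Take the largest $L$ satisfying both conditions. If $L+1$ violates the first, the bound is at least $\exp(\varepsilon^{-c_0})$. If it violates the second, then $\eta^{-1/2}\le L^{10L+O(1)}$ and $L\le\log(1/\eta)$, which gives the other term. ∎

### 3.2 Application to Estimating the Optimal Revenue

**Corollary 3.4.** With $n_0$ bidders and $m_0$ items, estimating $\mathrm{OPT}$ within $\varepsilon$ with probability $2/3$ requires $\exp(\varepsilon^{-\Omega(1)})$ samples.

*Proof.* For uniformly random $\sigma$, samples from $D_\sigma$ and from $D$ can be coupled to agree until an $L$-cell repeats. Among $\sqrt N/10$ samples, this happens with probability at most $1/200$. The optimal revenues differ by at least $5\varepsilon_L$, and $N=\exp(\varepsilon_L^{-\Omega(1)})$. ∎

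## 4 Coupled Menus over the Cantor Set

In this section we construct an optimization problem, called the *program*, for one buyer with four items. Her first value $t$ is uniform on $T$ or on $T_\sigma$. A solution has an objective value $\mathrm{val}$ and, at each type, a constraint violation $\mathrm{viol}\ge0$. Put
$$\rho=R^{-2},\qquad \lambda=\frac1{L^2R},\qquad W=R^5,\qquad q=R^{-5}.$$

**Theorem 4.1.** There is a number $\Phi$, with $|\Phi|\le R^5$, for which the program of Section 4.1 satisfies the following.

- **(completeness)** On every $T_\sigma$ there is a solution with $\mathrm{viol}\equiv0$, all variables in $[0,R]$, and $\mathrm{val}\ge\Phi+q/7$.
- **(soundness)** On $T$, every solution has $\mathrm{val}-R^{13}\,\mathbb E\,\mathrm{viol}\le\Phi+O(q/L)$.

### 4.1 The Program

The buyer's type is $(t,w)$ with $w\in\mathbb R^3$. Define $2L$ *nodes*
$$A_1=(0,0,2W),\qquad A_\ell=(\rho^\ell,0,0)\ \ (2\le\ell\le L),\qquad B_\ell=(0,\rho^\ell,0)\ \ (1\le\ell\le L).$$
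The coordinates of $w$ are independent of each other and of $t$. Each coordinate takes each of its nonzero values above with probability $q$, and is zero otherwise. Thus every node has probability between $q/2$ and $q$. The vectors with two or more nonzero coordinates have total probability at most $3L^2q^2$.

Let $P=(1,\,2,\,\rho/(2W))$ and $Q=(2/\rho,\,1,\,1/W)$. Then
$$P\cdot A_\ell=\rho^\ell,\qquad P\cdot B_\ell=2\rho^\ell,\qquad Q\cdot B_\ell=\rho^\ell,\qquad Q\cdot A_{\ell+1}=2\rho^\ell. \tag{2}$$
So the path $A_1,B_1,A_2,B_2,\dots$ moves alternately upward in direction $P$ and upward in direction $Q$, although it tends to zero. This is what makes the ruler work.

The program has two rulers $g,h$, three signals $a,b,c$, and four *tests*:

| test | direction $F$ | scale $\kappa$ | ruler $r$ | signal $s$ | tolerance $\lambda_*$ |
|---|---|---|---|---|---|
| step | $P$ | $L^2$ | $g$ | $a-b/R$ | $0$ |
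| ramp | $P$ | $L^6$ | $g$ | $a$ | $\lambda$ |
| link | $Q$ | $L^6\rho$ | $h$ | $c$ | $\lambda$ |
| blank | $Q$ | $L^6\rho$ | $h$ | $0$ | $0$ |

**Definition 4.2 (Solution).** A solution consists of the following functions on the support of $(t,w)$.

- A *sales menu*: an IC rule $X^0\in[0,1]^4$ with IC and IR payments $p$. We write $\xi$ for its first coordinate and $\iota$ for its last.
- For each test and each sign, an IC rule $(z^\pm,X_w^\pm)\in[0,\infty)\times[0,\infty)^3$ and a function $y^\pm\in[0,R]$.
- Functions $g,h,a,b,c\in[0,R]$.

The constraints at each type are as follows, with (C1) imposed for each test:
$$z^\pm\le1,\qquad X_w^\pm=\kappa y^\pm F,\qquad |y^+-r-s|\le\lambda_*,\qquad |y^--r-(1-s)|\le\lambda_*; \tag{C1}$$
$$|c-a|\le1-(h-g),\qquad |c-b|\le h-g,\qquad b\le g; \tag{C2}$$
$$h\ge L\iota,\qquad \xi\le\iota,\qquad |\xi-a|\le1-\iota. \tag{C3}$$
These amount to $O(1)$ linear inequalities. Let $\mathrm{viol}(t,w)\ge0$ be the largest amount by which one of them fails. The objective is
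$$\mathrm{val}=\mathbb E\big[p-W\iota-R^4(g+h)\big].$$

We next define the intended rulers. Given $w$, let $i=1$ if $w_3\ne0$, and otherwise define $i$ by $w_1=\rho^i$. Define $j$ by $w_2=\rho^j$. In both cases $\rho^\infty=0$. Put
$$\ell(w)=\min(i,j,L),\qquad \ell'(w)=\min(i-1,j,L),\qquad g^*=L-\ell(w),\qquad h^*=L-\ell'(w).$$
Then $h^*-g^*\in\{0,1\}$, both rulers vanish at $w=0$, and
$$g^*(A_\ell)=g^*(B_\ell)=h^*(B_\ell)=L-\ell,\qquad h^*(A_\ell)=L-\ell+1. \tag{3}$$
Finally, set $\Phi=qW-R^4\,\mathbb E[g^*+h^*]$.

### 4.2 Proof of Completeness

For $\ell\le L$, let $f_\ell(t)=R^{\ell-1}t-\lfloor R^{\ell-1}t\rfloor$, and let $f_{L+1}=0$. A *planar rule* is an IC rule $(z,y)$ on two-dimensional types $(t,\pi)$.

**Claim 4.3 (One level).** Let $1\le\ell\le L$, and consider either of the following cases:

1. $s=f_\ell-f_{\ell+1}/R$, $\ G=4L^2\rho^\ell$, $\ \lambda_*=0$;
2. $s=f_\ell$, $\ G=4L^6\rho^\ell$, $\ \lambda_*=\lambda$.

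There is a planar rule on $T_\sigma\times[0,G]$ with $z\in[0,8/L^2]$, $y\in[0,1]$ and $|y-s(t)|\le\lambda_*$. The same holds with $1-s$ in place of $s$.

*Proof.* List $T_\sigma$ as $t_1<\dots<t_N$. For a function $f$, let $\beta_i$ be its slope between $t_i$ and $t_{i+1}$, and put $\|f\|=\sum_i|\beta_i|$. We use two basic rules.

First, there is a planar rule with $y=f(t)$ and $z\in[0,G\|f\|]$. Put $z(t_i)=G\sum_{k<i}|\beta_k|$ and $u(t,\pi)=\pi f(t)+u_0(t)$, where $u_0$ has slope $z(t_i)+G\max(-\beta_i,0)$ between $t_i$ and $t_{i+1}$. For every $\pi\in[0,G]$, the slope of $u(\cdot,\pi)$ on that interval lies in $[z(t_i),z(t_{i+1})]$. Therefore
$$u(t',\pi')\ge u(t,\pi')+z(t)(t'-t)=u(t,\pi)+z(t)(t'-t)+f(t)(\pi'-\pi).$$

Second, for any real $\beta$, consider the convex function $\frac{G}{2\lambda}(\beta t+\lambda\pi/G)^2+G|\beta|t$. Its gradient is a planar rule with $y=\beta t+\lambda\pi/G$ and $z\in[0,\,2G|\beta|+G\beta^2/\lambda]$.

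The function $\lfloor R^{\ell-1}t\rfloor$ changes only between $(\ell-1)$-cells, where its slope is at most $R^{\ell-1}+R^\ell/M$. Hence
$$\big\|\lfloor R^{\ell-1}t\rfloor\big\|\le2R^{2\ell-1}/M. \tag{4}$$

In case 1 with $\ell<L$, we have $s=d_\ell/R$. Its total variation is at most $2K^{\ell-1}$, and it changes only between $\ell$-cells. So $\|s\|\le2R^{2\ell}/M$. For $\ell=L$ we have $s=f_L$, and (4) gives
$$\|s\|\le NR^{L-1}+2R^{2L-1}/M\le2R^{2L}/M .$$
This is the only place where the sparsity of $T_\sigma$ is used. The first basic rule now has $z\le8/L^2$.

In case 2, add the two basic rules to obtain $y=(1-\lambda)f_\ell(t)+\lambda\pi/G$. By (4),
$$z\le G\big(2R^{\ell-1}+L^2R^{2\ell-1}+2R^{2\ell-1}/M\big)\le8/L^2 .$$
The same bounds apply to $1-s$ in both cases. ∎

**Claim 4.4 (Extension).** A planar rule on $T_\sigma\times[G_0,G]$ with $y\in[0,1]$ extends to all real $\pi$, with the same range of $z$, so that $y=0$ for $\pi<G_0$ and $y=1$ for $\pi>G$.

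*Proof.* Let $\bar\pi$ be the point of $[G_0,G]$ nearest to $\pi$. Put $z(t,\pi)=z(t,\bar\pi)$ and $u(t,\pi)=u(t,\bar\pi)+(\pi-G)_+$. By (1) for the original rule, it suffices to show that
$$y(t,\bar\pi)(\bar\pi'-\bar\pi)+(\pi'-G)_+-(\pi-G)_+\ge y(t,\pi)(\pi'-\pi).$$
If $\pi\in[G_0,G]$, this follows from $0\le y\le1$. If $\pi<G_0$, the left side is nonnegative. If $\pi>G$, the left side is at least $\bar\pi'+(\pi'-G)_+-\pi\ge\pi'-\pi$. ∎

We now build the solution. Set
$$g=g^*,\quad h=h^*,\quad a=f_{\ell(w)},\quad b=f_{\ell(w)+1},\quad c=f_{\ell'(w)+1}.$$
The sales menu has $\iota=\mathbf 1[w_3\ne0]$, $X^0=(\iota t,0,0,\iota)$ and $p=\iota(2W+t^2/2)$. It is IC and IR. Constraints (C2) and (C3) hold by inspection.

For the tests, define the disjoint intervals $I_\ell=[\rho^\ell,4\rho^\ell]$ for $0\le\ell<L$ and $I_L=[0,4\rho^L]$. For every supported $w$ we have $P\cdot w\in I_{\ell(w)}$ and $Q\cdot w\in I_{\ell'(w)}$. So the signal of each test depends only on $t$ and on the interval $\kappa I_\ell$ containing $\pi=\kappa F\cdot w$.

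Fix a test and a sign. For each level $\ell$, Claim 4.3 gives a planar rule on $T_\sigma\times\kappa I_\ell$ for the signal of that level. For the link test we use case 2 at index $\ell+1$, and for a zero signal we use a constant rule with $z=0$. Extend these rules by Claim 4.4 and add them.

At a point of $\kappa I_\ell$, each of the $L-\ell$ finer levels contributes $1$ to $y$, and each coarser level contributes $0$. Thus $y$ is within $\lambda_*$ of $r+s$, or of $r+1-s$ for the negative sign. Also $z\le8/L\le1$. Substituting $\pi=\kappa F\cdot w$ in (1) shows that $(z,\kappa yF)$ is an IC rule on the types $(t,w)$. This proves (C1), and all variables are at most $2L^6(L+1)\le R$.

Finally, $\mathrm{val}=\Phi+q\,\mathbb E\,t^2/2$, and $\mathbb E\,t^2\ge\mathbb E(d_1/R)^2=\frac13-o(1)$. ∎

### 4.3 Proof of Soundness

Fix a solution on $T$. For a node $w$, write $\bar g(w)=\mathbb E_t\,g(t,w)$ and $\bar h(w)=\mathbb E_t\,h(t,w)$. Define the errors
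$$e_0=\mathbb E_t[1-\iota(t,A_1)],\qquad e_1=\sum_{\text{nodes}}\big(|\bar g-g^*|+|\bar h-h^*|\big),\qquad e_2=\sum_{\text{nodes }w}\mathbb E_t\,\mathrm{viol}(t,w),$$
and put $e=e_0+e_1+R^8e_2$. We show that when $e$ is small, $\xi(\cdot,A_1)$ is nearly constant and so earns almost nothing. We then show that the objective charges more for the errors than they can earn.

A *pair* $(w^-,w^+)$ is either a $P$-pair $(A_\ell,B_\ell)$, with ruler $r=g$, or a $Q$-pair $(B_\ell,A_{\ell+1})$, with ruler $r=h$. For a pair, write $\Delta f(t)=f(t,w^+)-f(t,w^-)$ and
$$\omega_0(t)=R^8\big(\mathrm{viol}(t,w^-)+\mathrm{viol}(t,w^+)\big),\qquad \omega(t)=\Delta r(t)+2\omega_0(t).$$
By (3), $\mathbb E_t\,\omega\le2e$.

**Claim 4.5 (What a test enforces).** Take a pair of index $\ell$ and a test in its direction, and let $\gamma=\kappa\rho^\ell$. Then
$$\Delta r\ge-\omega_0,\qquad |\Delta s|\le\omega+2\lambda_* . \tag{5}$$
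Moreover, there is a nondecreasing function $\bar z:T\to[0,2]$ such that, for all $t<t'$,
$$|s(t',w^+)-s(t,w^+)|\le\frac{t'-t}{\gamma}\big(\bar z(t')-\bar z(t)\big)+3\omega(t)+3\omega(t')+10\lambda_* . \tag{6}$$

*Proof.* Put $\tilde y^\pm=X_w^\pm\cdot(w^+-w^-)/\gamma$. By (2), $\kappa F\cdot(w^+-w^-)=\gamma$. Also $\|w^+-w^-\|_1/\gamma\le3R^7$. So (C1) gives
$$|\tilde y^+-r-s|\le\lambda_*+R^8\,\mathrm{viol},\qquad |\tilde y^--r-(1-s)|\le\lambda_*+R^8\,\mathrm{viol}. \tag{7}$$
By (F2) and (7),
$$0\le\Delta\tilde y^\pm\le\Delta r\pm\Delta s+2\lambda_*+\omega_0 .$$
Hence $|\Delta s|\le\Delta r+\omega_0+2\lambda_*$. Each direction has a test of tolerance zero, so $\Delta r\ge-\omega_0$. This proves (5), and shows that $\omega\ge\omega_0$ and $\Delta\tilde y^+\le2\omega+4\lambda_*$.

Write $z(t)=z^+(t,w^+)$, which is nondecreasing by (F2). Apply (F2) to the cycle $(t,w^+)\to(t',w^-)\to(t',w^+)\to(t,w^+)$. This gives
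$$\tilde y^+(t',w^+)-\tilde y^+(t,w^+)\le\frac{t'-t}{\gamma}\big(z(t')-z(t)\big)+\Delta\tilde y^+(t').$$
The same holds with $t$ and $t'$ exchanged. Together with (7), these two inequalities give (6) with $z$ in place of $\bar z$.

Let $\bar z=\min(z,2)$. If $z(t')\le2$, nothing changes. Otherwise $\mathrm{viol}(t',w^+)>1$, so $\omega(t')\ge R^8$ and (6) is trivial. ∎

For a function $f$ on $T$, we measure its variation along digit $i$ and its jumps between neighboring $i$-cells:
$$V_i(f)=\sum_{d=0}^{K-2}\mathbb E\,\big|f|_{d_i=d+1}-f|_{d_i=d}\big|,$$
$$J_i(f)=\sum_{d=0}^{K-2}\mathbb E\,\big|f|_{(d_i,d_{i+1})=(d+1,0)}-f|_{(d_i,d_{i+1})=(d,K-1)}\big| .$$
In each term the other digits are uniform and are the same at both points. Both quantities are seminorms, and
$$V_i(f)\le2K\,\mathbb E|f|,\qquad V_i(f)\le J_i(f)+K\,V_{i+1}(f). \tag{8}$$
For the second inequality, pass from $(d,d')$ to $(d+1,d')$ by raising digit $i+1$ to $K-1$, jumping to $(d+1,0)$, and raising digit $i+1$ to $d'$. As $d$ varies, each step is used at most once.

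**Claim 4.6 (Descent).** $V_1(\xi(\cdot,A_1))=O(1/L+R^3e)$.

*Proof.* Let $a_\ell=a(\cdot,B_\ell)$ and $b_\ell=b(\cdot,B_\ell)$, and put $a_{L+1}=0$. By (8) and $K\le R$,
$$V_\ell(a_\ell)\le J_\ell(a_\ell)+K\,V_{\ell+1}(a_\ell-b_\ell/R)+V_{\ell+1}(b_\ell). \tag{9}$$
We bound the three terms in turn.

*The first term.* Apply (6) for the ramp test on $(A_\ell,B_\ell)$. Fix the digits after position $\ell+1$. The intervals in $J_\ell$, over all $K^{\ell-1}$ prefixes, do not overlap and have length $(M+1)R^{-\ell-1}$. The increments of $\bar z$ over them sum to at most $2$. The terms involving $\omega$ contribute $O(K^2\,\mathbb E\,\omega)$, since $\omega\ge0$ and each value of $(d_\ell,d_{\ell+1})$ occurs as an endpoint at most once. Hence
$$J_\ell(a_\ell)\le\frac{2(M+1)R^{-\ell-1}}{L^6R^{-2\ell}K^{\ell-1}}+O(K\lambda+K^2e)=O(L^{-2}+R^2e).$$

*The second term.* Apply (6) for the step test on the same pair. There are now $K^\ell$ prefixes, the intervals have length $R^{-\ell-1}$, and the tolerance is zero. Hence
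$$K\,V_{\ell+1}(a_\ell-b_\ell/R)\le\frac{2KR^{-\ell-1}}{L^2R^{-2\ell}K^\ell}+O(K^2e)=O(L^{-2}+R^2e).$$

*The third term.* For $\ell<L$, consider the sequence
$$b(\cdot,B_\ell),\quad c(\cdot,B_\ell),\quad c(\cdot,A_{\ell+1}),\quad a(\cdot,A_{\ell+1}),\quad a(\cdot,B_{\ell+1}).$$
Consecutive functions differ by $O(\lambda+e)$ in mean absolute value. For the first and third differences, use (C2) and (3). For the second and fourth, use (5) for the link and ramp tests. For $\ell=L$, the constraint $b\le g$ and $g^*(B_L)=0$ give $\mathbb E\,b_L\le e$. In both cases, (8) yields
$$V_{\ell+1}(b_\ell)\le V_{\ell+1}(a_{\ell+1})+O(L^{-2}+Re).$$

Summing (9) over $\ell$ gives $V_1(a_1)=O(1/L+R^3e)$. By (C3) and the ramp test on $(A_1,B_1)$, we have $\mathbb E|\xi(\cdot,A_1)-a_1|=O(\lambda+e)$. One more use of (8) proves the claim. ∎

It remains to bound the two parts of the objective.

*The rulers.* Constraints (C3) and (C2), together with (5), give the chain
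$$\bar h(A_1)\ge L-Le_0,\quad \bar g(A_\ell)\ge\bar h(A_\ell)-1,\quad \bar g(B_\ell)\ge\bar g(A_\ell),\quad \bar h(B_\ell)\ge\bar g(B_\ell),\quad \bar h(A_{\ell+1})\ge\bar h(B_\ell),$$
up to errors whose total is at most $3R^8e_2$. So at every node, both $\bar g-g^*$ and $\bar h-h^*$ are at least $-\delta$, where $\delta=Le_0+3R^8e_2$.

If $x\ge-\delta$ and $q'\in[q/2,q]$, then $q'x\ge q|x|/2-3q\delta/2$. We apply this to the $4L$ differences at the nodes. Elsewhere we use $g,h\ge0$ and $g^*+h^*\le2L$, recalling that $g^*=h^*=0$ at the origin. This gives
$$\mathbb E[g+h]-\mathbb E[g^*+h^*]\ge\tfrac12qe_1-6Lq\delta-6L^3q^2. \tag{10}$$

*The sales menu.* By IR, $p\le\xi+w_1+w_2+w_3\iota$. If $w_3=0$, then (C3) gives $p-W\iota\le\mathrm{viol}+w_1+w_2$. If $w_3\ne0$, then $p-W\iota\le W+1+w_1+w_2$.

At $w=A_1$ we need a sharper bound. Let $t^-$ and $t^+$ be $t$ with its first digit replaced by $0$ and by $K-1$. IC and IR give $u(t)\ge(t-t^-)\xi(t^-)$. Since $\xi$ is nondecreasing in $t$ and $t^-\le1/R$,
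$$p-2W\iota=t\xi(t)-u(t)\le\xi(t^+)-\xi(t^-)+1/R .$$
The mean of the right side is at most $V_1(\xi(\cdot,A_1))+1/R$. Since $\mathbb E[w_1+w_2]\le4q\rho$, Claim 4.6 gives
$$\mathbb E[p-W\iota]\le qW-\tfrac12qWe_0+O(q/L+qR^3e)+\mathbb E\,\mathrm{viol}. \tag{11}$$

Combine (10) and (11), and use $\mathbb E\,\mathrm{viol}\ge qe_2/2$:
$$\frac{\mathrm{val}-R^{13}\,\mathbb E\,\mathrm{viol}-\Phi}{q}\le O(1/L)+\Big(O(L^2R^4)-\frac{R^5}2\Big)e_0+\Big(O(R^3)-\frac{R^4}2\Big)e_1+\Big(O(LR^{12})-\frac{R^{13}}2\Big)e_2 .$$
All three coefficients are negative for large $L$. This completes the proof of Theorem 4.1. ∎

## 5 Instantiation of the Program by Additive Bidders

A *constrained market* is a market in which each item has exactly one eligible bidder, together with a list of linear inequalities on the allocation. Mechanisms may violate the inequalities, and $\mathrm{viol}$ again denotes the largest violation. All mechanisms in this section are DSIC and IR.

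The first lemma turns the program into a constrained market. The second removes the constraints.

**Lemma 5.1.** There is a constrained market with three bidders, $O(1)$ items and $O(1)$ inequalities, and there are numbers $\Phi_1$ and $\Lambda\le R^{O(1)}$, such that the following holds. One bidder is the buyer of Section 4, and nothing else depends on the distribution of $t$. All values, constant terms, coefficients and reciprocals of nonzero coefficients have absolute value at most $R^{O(1)}$.

- **(completeness)** On every $T_\sigma$, some mechanism has $\mathrm{viol}\equiv0$ and $\mathrm{Rev}\ge\Phi_1+q/112$.
- **(soundness)** On $T$, every mechanism has $\mathrm{Rev}-\Lambda\,\mathbb E\,\mathrm{viol}\le\Phi_1+O(q/L)$.

**Lemma 5.2.** Take a constrained market with $O(1)$ items and $O(1)$ inequalities, each satisfied by some allocation. Let $U$ be a sufficiently large bound on the absolute values of all values, constant terms, coefficients and reciprocals of nonzero coefficients. One can add $O(1)$ bidders and items, and shift the old values by a constant, to obtain a market without constraints such that
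$$\sup_{\mathrm{viol}\equiv0}\mathrm{Rev}-O(1/U)\ \le\ \mathrm{OPT}-\Phi_2\ \le\ \sup\big(\mathrm{Rev}-U\,\mathbb E\,\mathrm{viol}\big)+O(1/U).$$
The suprema are over mechanisms of the constrained market. The additions, the shift and the number $\Phi_2$ do not depend on the old value distributions. All values have absolute value at most $U^{O(1)}$, and each new marginal has two atoms at distance at least $1$.

*Proof of Theorem 3.2.* Apply Lemma 5.2 to the market of Lemma 5.1, with $U=R^{O(1)}$ at least $\max(\Lambda,L/q)$. The optimal revenue on $T_\sigma$ exceeds that on $T$ by at least $q/112-O(q/L)\ge q/200$. Now apply Claim 2.4 with $H=R^{O(1)}$, and put $\varepsilon_L=q/(2000H)$. The atoms of each $w_i$ are at least $R^{-2L}$ apart. Apart from the buyer's, every marginal of the market has one atom, or two atoms at distance at least $1$. ∎

### 5.1 Coupling the Menus and Proof of Lemma 5.1

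At each type, a solution of the program has $49$ variables: nine allocation vectors $X^0,\dots,X^8$ and thirteen scalars. List them as a vector $Z$, and write $\mathrm{cost}(Z)=W\iota+R^4(g+h)$.

Fix a surjection $k:\{0,1\}^4\to\{0,\dots,8\}$ with $k(\chi)=0$ exactly when $\chi=0$. We choose a large $S$ and small $\theta,\psi$ at the end. Let $\theta_0=1$, and $\theta_\chi=\theta$ for $\chi\ne0$. The three bidders are as follows.

- The *buyer* has type $(t,w)$ and allocation $x^{\mathrm{buy}}$.
- The *clerk* has $49$ items and deterministic values. Her value for an allocation $Y$ is $-\mathrm{cost}(RY)/16$.
- The *selector* has four *state items*, with values $S(2\chi_i-1)$ for uniform $\chi\in\{0,1\}^4$. Their allocation is $\varphi$. For each $j\le49$ she also has two *memory items*, with allocations $x_j^+$ and $x_j^-$. Each memory item independently has value $S/\psi$ with probability $\psi$, and value $0$ otherwise.

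The constraints are that $RY$ satisfies (C1)–(C3), that $x_j^+\ge Y_j$ and $x_j^-\ge1-Y_j$, and that
$$\big\|x^{\mathrm{buy}}-\theta_\chi RY^{k(\chi)}\big\|_\infty\le\|\varphi-\chi\|_1\qquad\text{for every }\chi\in\{0,1\}^4. \tag{12}$$
Here $Y^k$ is the block of $Y$ corresponding to $X^k$. The right side of (12) is affine in $\varphi\in[0,1]^4$. Put $\Phi_1=51S+\Phi/16$.

**Completeness.** Take the solution $Z$ from Theorem 4.1. Give the clerk $Y=Z(t,w)/R$ and charge her its value. In state $\chi$, give the buyer $\theta_\chi X^{k(\chi)}$. She pays $p$ if $\chi=0$, and makes the nonnegative payments of (F3) otherwise.

Sell each state item at price $S$, so that $\varphi=\chi$. Give the selector the amounts $Y_j$ and $1-Y_j$ of the two memory items for free, and sell her the rest of each at unit price $S/\psi$. She pays $2S+49S$ in expectation. All constraints hold, and the revenue is at least $51S+\mathrm{val}/16$.

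**Soundness.** Call the selector *calm* if all her memory values are zero. Each of her sixteen calm types $\chi$ has probability at least $1/32$. For a fixed buyer type, evaluate the allocation at these types and put
$$\mu=\sum_\chi\big(\|\varphi(\chi)-\chi\|_1+\|Y(\chi)-Y(0)\|_1\big),\qquad \mu'=\sum_\chi\mathrm{viol}(\chi).$$
Then $\mathbb E\,\mathrm{viol}\ge\mathbb E\mu'/32$.

We first bound the selector's payment. Her value for the state items is $S(\|\chi\|_1-\|\varphi-\chi\|_1)$. Suppose she is in state $\chi$ and exactly one memory item $j^\pm$ has positive value. Her type then dominates both calm types $\chi$ and $0$. By (1) and IR, her utility is at least $(S/\psi)\max\{x_j^\pm(\chi),x_j^\pm(0)\}$. By the constraints, the two maxima for the signs $+$ and $-$ sum to at least
$$1+|Y_j(\chi)-Y_j(0)|-2\mu' .$$
A given memory item is the only positive one with probability between $\psi/2$ and $\psi$. Two or more are positive with probability $O(\psi^2)$. So her expected payment is at most
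$$51S-\frac S{32}\,\mathbb E\mu+O(S\,\mathbb E\mu'+S\psi). \tag{13}$$

Next we extract a solution $Z$ of the program. For each $k$, pick $\chi$ with $k(\chi)=k$ and set $X^k=x^{\mathrm{buy}}(\chi)/\theta_\chi$. This is an IC rule. Take $p$ from the calm state $0$, and the thirteen scalars from $RY(0)$. By (12), $\|Z-RY(0)\|_\infty\le2R(\mu+\mu')/\theta$. Hence the violation of $Z$ in the program, and each difference $|\mathrm{cost}(Z)-\mathrm{cost}(RY(\chi))|$, are at most $R^{O(1)}(\mu+\mu')/\theta$.

In a calm state $\chi\ne0$, IR and (12) bound the buyer's payment by $R^{O(1)}(\theta+\mu+\mu')$. The clerk pays at most her value. So, conditioned on a calm selector, the buyer and the clerk together pay at most
$$\mathrm{val}/16+R^{O(1)}\big(\theta+\mathbb E[\mu+\mu']/\theta\big)$$
in expectation. The selector fails to be calm with probability $O(\psi)$, and then they pay at most $R^{O(1)}$. By the soundness part of Theorem 4.1, their expected payment is at most
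$$\Phi/16+O(q/L)+R^C\big(\theta+\psi+\mathbb E[\mu+\mu']/\theta\big), \tag{14}$$
where $C$ is an absolute constant, independent of $\theta$, $S$ and $\psi$.

Choose $\theta=R^{-C-6}$, $S=32R^C/\theta$, $\psi=R^{-6}/S$ and $\Lambda=RS$. Add (13) and (14). The terms in $\mathbb E\mu$ cancel, and the terms in $\mathbb E\mu'$ are at most $\Lambda\,\mathbb E\,\mathrm{viol}$. The remaining errors are $O(q/L)$. ∎

### 5.2 Bundlers and Proof of Lemma 5.2

Our tool is a bidder whom the seller wants to leave several items in fixed proportions.

A *bundler* has $k$ items, weights $\alpha_j\in(0,1]$, and a parameter $\psi\le1/(2k)$. Her type is a set $I$ that contains each item independently with probability $\psi$. She is *quiet* if $I=\emptyset$, and *loud* otherwise. Put
$$F_i=\int_0^\psi\tau^i(1-\tau)^{k-i-1}\,d\tau,\qquad \beta=F_0/(1-\psi)^k .$$
Her value for item $j$ is $(\beta+\mathbf 1[j\in I])/\alpha_j$. Given a menu, let $\zeta_j=(1-x_j(\emptyset))/\alpha_j$, and call $\max_j\zeta_j-\min_j\zeta_j$ its *spread*.

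**Claim 5.3.** There is a number $\Psi\in[0,2\max_j1/\alpha_j]$ such that every IC, IR menu earns at most $\Psi-\frac{\psi^2}4\cdot\mathrm{spread}$ from the bundler. For each $\zeta\in[0,1]$, some IC, IR menu earns exactly $\Psi$, gives the quiet type $x_j=1-\alpha_j\zeta$, and gives every loud type all her items.

*Proof.* Differentiating the product measure in its parameter (the Margulis–Russo formula) gives
$$\mathbb E\,u=u(\emptyset)+\sum_I\sum_{j\notin I}F_{|I|}\big(u(I\cup\{j\})-u(I)\big).$$
By (1), $u(I\cup\{j\})-u(I)=x_j(I)/\alpha_j+\mathrm{slack}(I,j)$ with nonnegative slack. Substitute this into the revenue, which is expected value minus $\mathbb E\,u$.

The coefficient of $x_j(I)/\alpha_j$ is positive for $j\in I$. For $j\notin I$ and $|I|=i$, it equals
$$\psi^i(1-\psi)^{k-i}\beta-F_i=\int_0^\psi(1-\tau)^{k-1}\Big[\Big(\frac\psi{1-\psi}\Big)^i-\Big(\frac\tau{1-\tau}\Big)^i\Big]d\tau .$$
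This is always nonnegative, is zero for $i=0$, and is at least $\psi^2/4$ for $i=1$. Also $F_0,F_1\ge\psi^2/4$. So the revenue is a constant $\Psi$ minus a nonnegative combination of $u(\emptyset)$, the slacks, and the quantities $(1-x_j(I))/\alpha_j$ for $I\ne\emptyset$.

For $j\ne j'$,
$$u(\{j,j'\})-u(\emptyset)=\frac1{\alpha_j}+\frac1{\alpha_{j'}}-\zeta_j-\frac{1-x_{j'}(\{j\})}{\alpha_{j'}}+\mathrm{slack}(\emptyset,j)+\mathrm{slack}(\{j\},j').$$
Exchange $j$ and $j'$ and subtract. This bounds $|\zeta_j-\zeta_{j'}|$ by six terms of the combination, each with coefficient at least $\psi^2/4$. The upper bound on revenue follows.

For the stated allocation, set $u(\emptyset)=0$ and $u(I)=\sum_{j\in I}1/\alpha_j-\zeta\ge0$ for $I\ne\emptyset$. A loud type who reports $\emptyset$ obtains $\sum_{j\in I}1/\alpha_j-|I|\zeta\le u(I)$. The quiet type obtains $-\zeta$ from a loud report. So the menu is IC and IR. Every term of the combination vanishes, so it earns $\Psi$. Finally, $\Psi$ lies between $0$ and the expected total value, which is at most $3k\psi\max_j1/\alpha_j$. ∎

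*Proof of Lemma 5.2.* Write $x_j$ for the allocation of old item $j$ to its old bidder. Call $x_j$ and $1-x_j$ *literals*. Each inequality can be written as a positive combination of literals bounded by a constant $c'$, where $0\le c'\le O(U)$. Add $Ux_1+U(1-x_1)=U$ to both sides and divide by $c'+U$. The inequality becomes
$$\sum_o\alpha_o\,\mathrm{lit}_o\le1,\qquad \Omega(U^{-2})\le\alpha_o\le1, \tag{15}$$
where $o$ ranges over its terms. The original violation is at most $O(U)$ times the violation of (15).

*Construction.* Add a twin $j'$ of each old item $j$, an item $o$ for each term of each inequality, and an item for each inequality. Add the following bundlers.

- For each term $o$, a *carrier*. Her items are $o$ and the item of its inequality, both with weight $1$.
- For each $j$, a *positive bundler*. Her items are $j$ and $j'$, with weight $1$, and every $o$ with $\mathrm{lit}_o=x_j$, with weight $\alpha_o$.
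- For each $j$, a *negative bundler*. Her items are $j'$, with weight $1$, and every $o$ with $\mathrm{lit}_o=1-x_j$, with weight $\alpha_o$.

Order the bundlers with the carriers first. The last has parameter $U^{-6}$, and $\psi_{i-1}=\psi_i^3$. Multiply the values of bundler $i$ by $4U^3/\psi_i^2$.

Call all items other than the inequality items *tight*. Add a bonus $U^3$ to every eligible bidder's value for every tight item. By (F4), this adds $U^3$ to the revenue for each unit of a tight item sold. Let
$$\Phi_2=\sum_i\frac{4U^3}{\psi_i^2}\Psi_i+U^3\cdot\#\{\text{tight items}\}.$$
There are $O(1)$ bundlers, so all values are at most $U^{O(1)}$.

*Upper bound.* Fix a mechanism for the new market. At a profile where all bundlers are quiet, let $\mu$ be the sum of all spreads and all unsold amounts of tight items. At other profiles put $\mu=0$. Apply Claim 5.3 to each bundler, for each profile of the other bidders. The revenue is at most
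$$\Phi_2+\mathrm{Rev}_{\mathrm{old}}-U^3\,\mathbb E\mu,$$
where $\mathrm{Rev}_{\mathrm{old}}$ is the revenue from the old bidders without the bonus.

Suppose all bundlers are quiet. The positive bundler's number $\zeta_j$ equals $x_j$ plus the unsold amount of $j$. On $j'$, the numbers $\zeta_{j'}$ of the positive and negative bundlers sum to $1$ plus the unsold amount of $j'$. So the positive or negative bundler holding $o$ has $\zeta_o=\mathrm{lit}_o\pm O(\mu)$. The carrier therefore takes $\alpha_o\,\mathrm{lit}_o\pm O(\mu)$ of item $o$, and the same amount, up to $O(\mu)$, of the inequality item. That item has supply one, so (15) fails by at most $O(\mu)$.

Some bundler is loud with probability $O(U^{-6})$. Hence
$$U\,\mathbb E\,\mathrm{viol}\le O(U^2)\,\mathbb E\mu+O(U^{-4})\le U^3\,\mathbb E\mu+O(U^{-4}).$$
For each fixed profile of the bundlers, the old bidders face a mechanism of the constrained market. Averaging over these profiles proves the upper bound.

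*Lower bound.* Take a mechanism of the constrained market with $\mathrm{viol}\equiv0$, and let $x$ be its allocation on the old bidders' reports. Run it if all bundlers are quiet, and otherwise give the old bidders nothing. Choose each bundler's menu as follows.

1. If an earlier bundler is loud, she receives nothing.
2. Otherwise, if a later bundler is loud, she faces the menu of Claim 5.3 with $\zeta=1$.
3. Otherwise, she faces that menu with $\zeta=x_j$ if she is positive, $\zeta=1-x_j$ if she is negative, and $\zeta=1-\alpha_o\,\mathrm{lit}_o$ if she is a carrier.

Every menu depends only on the other bidders' reports, so the mechanism is DSIC and IR.

We check feasibility. If all bundlers are quiet, each tight item is exactly sold out, and (15) ensures that no inequality item is oversold. Otherwise the first loud bundler takes all her items, and later bundlers take nothing. An earlier carrier takes nothing. An earlier positive or negative bundler takes only parts of her own term items. If there is such a bundler, then the first loud bundler is not a carrier and does not share those items.

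Bundler $i$ yields her full optimal revenue, which is $O(U^5\psi_i^{-2})$, unless an earlier bundler is loud. That event has probability $O(\psi_i^3)$, so the loss is $O(U^5\psi_i)=O(1/U)$. The loss in bonuses and old revenue is $O(U^3\cdot U^{-6})$. This proves the lower bound. ∎

## 6 Discussions and Open Problems

**Sample complexity.** Theorem 3.1 shows that the polynomial learner of [GW21] cannot be made exactly DSIC, and that fixing the market does not help. Our instances have known value domains of size at most $k=K^{L+1}$, and need $k/\mathrm{polylog}\,k$ samples at accuracy $1/\mathrm{polylog}\,k$. In this regime the finite-domain bound of [GHTZ21] is therefore tight up to polylogarithmic factors. We do not prove an upper bound for arbitrary distributions on $[0,1]$. The exact growth rate in $1/\varepsilon$ and the best exponent of $1/\eta$ are not determined here.

**Small markets.** Our constants $n_0$ and $m_0$ are large, and the exponent $c_0$ is very small. Most of the loss occurs in Lemma 5.2. It would be interesting to know whether two bidders and two items already require superpolynomially many samples.
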